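\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\title{The price of unlocated pleiotropy in\\ almost exact Mendelian randomization}
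\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Almost exact Mendelian randomization (MR) removes the bias due to linked pleiotropic variants by conditioning on flanking loci. We determine how much power must be given up when one only knows that there are at most $s$ such variants, with effects that may differ between families. We assume Haldane's model of meiosis on $L$ chromosomes of comparable length. Power is computed under local alternatives with Gaussian noise, common variants in limited linkage disequilibrium, and an additive exposure whose known weights are spread across the genome. For $s$ between $L$ and a small fraction of the number of loci, the required sample size is inflated by a factor of order $s/L$ if the variants lie at known, least favourable positions, and of order $s^{3/2}/L$ if their positions are unknown. The lower bound applies to every test, even when no variant is actually pleiotropic. When the actual pleiotropy is additive and no larger than the causal signal, the bound is attained by a new test whose finite-sample level rests on meiosis alone. In contrast, partial conjunction of randomization p-values from a partition of the genome costs a factor of order at least $s^2/(L\log s)$, whatever partition and statistics are used. If $t$ of the variants have arbitrary bounded effects, the optimal factor is $(s^{3/2}+st)/L$, up to $\log^3(t+2)$ in the second term.
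\end{abstract}

\section{Introduction}

\subsection{Meiosis and pleiotropy in family studies}

Mendelian randomization (MR) treats the alleles that a child inherits as a randomly assigned encouragement towards some exposure \citep{DS2003}. The assignment is random given the parents. This fact underlies the transmission disequilibrium test \citep{Spielman1993} and the digital twin test \citep{Bates2020}, which resamples meioses from the model of \citet{Haldane1919}. \citet{Tudball2022} turned it into an ``almost exact'' test for the effect of an exposure on an outcome, and \citet{LaPierre2023} proposed a related test.

Conditioning on the parents does not deal with pleiotropy. A variant that affects the outcome directly is usually transmitted together with its neighbours, and so invalidates them as instruments. The remedy of \citet{Tudball2022} is to enclose each instrument in a window and condition on the loci at its two ends. As in composite interval mapping \citep{Zeng1993}, this blocks every variant outside the window, but it also discards most of the variation inside. They point out the resulting trade-off between bias and power without quantifying it.

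In practice we do not know which windows are free of pleiotropy. For this situation, \citet[Section 3.6]{Tudball2022} suggest partitioning the genome, computing one p-value per window, and testing a partial conjunction hypothesis \citep{BH2008,WO2019}. Other methods that allow a bounded number of invalid instruments are given by \citet{Kang2022} and \citet{Zhao2022}.

\subsection{Towards the optimal trade-off}

How much of the lost power can a better method recover? The closest theory that we know of concerns $K$ independent normal observations with a common mean, of which an unknown fraction $\epsilon$ are contaminated. If contamination only shifts the means, \citet{WCG2026} show that adaptive confidence intervals have optimal length of order
\[
K^{-1/4}+\{\epsilon/\log(e+K\epsilon^2)\}^{1/2}.
\]
If contamination is arbitrary, the length is at least of order $(\log K)^{-1/2}$ \citep{LG2024}. The related problem of testing sparsity is treated by \citet{CV2019}.

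The exponents in this article can be guessed from those results by fixing a partition into about $s$ windows and regarding each window as one observation. They do not follow from them. Meiosis does not come with a fixed list of instruments: an analyst may use windows of many lengths at once, let them vary between families, or dispense with windows. Finer windows reveal detectable signal that any one coarse partition misses, and a lower bound has to imitate all of it with the same $s$ variants. Moreover, in a design-based analysis the window statistics are not normal, independent or equally informative, and their variances depend on the unknown pleiotropy.

\subsection{Our contributions}

We measure sample size by $\lambda=N(\beta-\beta_0)^2$. Here $N$ is the number of families, $\beta$ is the causal effect and $\beta_0$ its null value, in units where the genetic part of the exposure and the noise in the outcome have variances of order one. If pleiotropy could be ruled out, $\lambda$ of order one would suffice. Table~\ref{tab:rates} shows what is needed to guard against $s$ pleiotropic variants.

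\begin{table}[ht]
\centering
\caption{Order of the required $\lambda$ with $p$ loci on $L$ chromosomes, when $L\le s\le cp$ for a small constant $c$. The entries hold under Assumptions~\ref{as:meiosis} and~\ref{as:poly} and the local alternatives \eqref{eq:alt}. The second row allows additive pleiotropy no larger than the causal signal.}
\label{tab:rates}
\begin{tabular}{lll}
\toprule
Setting & Necessary & Sufficient\\
\midrule
Known, least favourable positions & $s/L$ & $s/L$\\
Unknown positions & $s^{3/2}/L$ & $s^{3/2}/L$\\
Unknown positions, $t$ arbitrary bounded effects & $\{s^{3/2}+st/\log^3(t+2)\}/L$ & $(s^{3/2}+st)/L$\\
Partial conjunction over any partition & $s^2/\{L\log(s+2)\}$ & \\
\bottomrule
\end{tabular}
\end{table}

Our main contribution is the lower bound in Section~\ref{sec:lower}. We expand a polygenic score into orthogonal pieces that each involve at most three loci. Retaining a random selection of the pieces, across all genomic scales, gives a null model with $s$ pleiotropic variants that no test can reliably tell from a causal effect.

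Second, Section~\ref{sec:test} gives a test that attains the bound. Its level holds in finite samples without any phenotype model. Third, Section~\ref{sec:pc} shows that partial conjunction needs more families than this test by a factor of order at least $\sqrt s/\log s$, even in the absence of pleiotropy. Finally, Section~\ref{sec:example} gives an example in which the $s^{3/2}$ lower bound persists when pleiotropy is known to be linear and the same in all families.

We index families by $i$, loci by $j$ and windows by $k$, and omit $i$ for a generic family. The norm $\|\cdot\|$ is Euclidean for vectors and $L^2$ for random variables. The standard normal density and distribution function are $\phi$ and $\Phi$.

\section{Background}

\subsection{Genetic preliminaries}

We observe $N$ mothers and their offspring, with phased haplotypes at $p=nL$ biallelic loci, $n$ on each of $L$ chromosomes. Let $\bm M=(\bm M^m,\bm M^f)$ be a mother's two haplotypes and $\bm\Delta=\bm M^m-\bm M^f$. Her heterozygous loci form the set $\cH=\{j:\Delta_j\ne0\}$. The haplotype $\bm Z$ that she transmits is
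\[
Z_j=\tfrac12(M_j^m+M_j^f+\Delta_jU_j),
\]
where $U_j\in\{-1,1\}$ is the meiosis indicator. Thus we ignore mutation. If fathers are genotyped, their chromosomes can be appended to the list, and the two copies of a variant then count as separate loci.

Let $\Omega$ collect everything in the study other than these meioses. It includes the maternal haplotypes, the paternally inherited haplotypes, ancestry, parental phenotypes, confounders and noise. The exposure $D_i$ and outcome $Y_i$ are functions of $(\bm Z_i,\Omega)$.

\begin{assumption}[Haldane's model]\label{as:meiosis}
The vectors $\bm U_1,\dots,\bm U_N$ are independent of each other and of $\Omega$. Different chromosomes are independent. Along a chromosome, $\bm U$ is a symmetric Markov chain with mean zero, and $\E(U_jU_l)=e^{-2x}$ for loci at known map distance $x$.
\end{assumption}

We may treat $\bm U$ as observed. Indeed, draw $\tilde{\bm U}_i$ from the law of $\bm U_i$ given $(\bm M_i,\bm Z_i)$, as \citet{Sesia2019} do for hidden Markov models. Because $\bm U_i$ affects the phenotypes only through $\bm Z_i$, replacing each $\bm U_i$ by $\tilde{\bm U}_i$ leaves the joint law of all variables unchanged.

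The following standard calculation gives the variation that survives conditioning.

\begin{lemma}\label{lem:bridge}
Let $\cB$ be a set of loci and $j\notin\cB$. Let $x,y\in(0,\infty]$ be the map distances from $j$ to the nearest members of $\cB$ on its left and right, with $\infty$ if there is none on its chromosome. Then $\E(U_j\mid\bm U_\cB)$ is linear in the indicators at those loci, and
\[
\tau_j:=\E\Var(U_j\mid\bm U_\cB)=\frac{(1-e^{-4x})(1-e^{-4y})}{1-e^{-4(x+y)}}.
\]
In particular, $\tau_j$ is within universal constant factors of $\min(x,y,1)$.
\end{lemma}

\begin{proof}
By the Markov property and symmetry, the conditional expectation is an odd function of at most two signs, so it is linear. The formula is the residual variance of this linear regression, in which the three correlations are $e^{-2x}$, $e^{-2y}$ and $e^{-2(x+y)}$. If $x\le y$, it lies between $(1-e^{-4x})/2$ and $1-e^{-4x}$.
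\end{proof}

\subsection{Causal inference preliminaries}

Suppose the causal effect is constant, so that $Y_i(d)=Y_i(0)+\beta d$, and let $Q_i=Y_i-\beta_0D_i$. If $\beta=\beta_0$ and all pleiotropic variants belong to $\cS$, then
\[
H_0(\cS):\qquad Q_i=q_i(\bm Z_{i\cS},\Omega)\quad\text{for some functions }q_1,\dots,q_N.
\]
The functions are unrestricted, so pleiotropic effects may differ between families. The causal graph of \citet{Tudball2022} allows this, because the outcome may depend jointly on the pleiotropic variants and on a maternal phenotype that is any function of $\bm M$.

\begin{definition}
A test based on $(\bm M_i,\bm Z_i,D_i,Y_i)_{i\le N}$ is \emph{$s$-robust} if it rejects with probability at most $\alpha$ whenever Assumption~\ref{as:meiosis} holds and $H_0(\cS)$ is true for some $\cS$ with $|\cS|\le s$.
\end{definition}

\section{The price of unlocated pleiotropy}

\subsection{A model for power calculations}

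To study power we take independent, identically distributed families with
\begin{equation}\label{eq:alt}
\begin{gathered}
D=\bm\gamma^\top\bm Z+C,\qquad
Y=\beta D+\theta\,\bm\delta^\top\bm Z+g(\bm Z_\cT,\bm M,C)+\varepsilon,\\
\theta=\beta-\beta_0=\sqrt{\lambda/N}.
\end{gathered}
\end{equation}
The confounder $C$ may depend on $\bm M$. The noise $\varepsilon$ is standard normal and independent of $(\bm M,C,\bm U)$. Negative $\theta$ is handled by symmetry. The genome, the law of $(\bm M,C)$, the weights $\bm\gamma$ and $\lambda>0$ stay fixed as $N\to\infty$, and $\bm\gamma$ is known.

For integers $0\le t\le s$ with $1\le s\le p$, let $\cP_N(\lambda,s,t)$ be the set of laws \eqref{eq:alt} in which
\[
\|\bm\delta\|\le1,\qquad |\{j:\delta_j\ne0\}|\le s-t,\qquad |\cT|\le t,\qquad |g|\le1.
\]
Thus up to $s$ variants are pleiotropic. At most $t$ of them act in an arbitrary bounded way. The rest act additively, with coefficients whose norm is at most that of the causal signal $\theta\bm\gamma$ under the normalization below. We write $P_N^*$ for the pleiotropy-free law with $\bm\delta=\bm0$ and $g=0$.

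\begin{assumption}[Polygenic exposure]\label{as:poly}
For some $\kappa\in(0,1/2]$:
\begin{enumerate}
\item adjacent loci are between $\kappa/n$ and $1/(\kappa n)$ Morgans apart;
\item $\|\bm\gamma\|=1$ and $\max_j\gamma_j^2\le1/(\kappa p)$;
\item $\PP(\cH\cap\mathcal I=\emptyset)\le(1-\kappa)^{|\mathcal I|}$ for every set of loci $\mathcal I$;
\item $\E|\bm b^\top\bm\Delta|\ge\kappa\|\bm b\|$ and $\E\{(\bm b^\top\bm\Delta)^2\mid\cH\}\le\|\bm b\|^2/\kappa$ for every $\bm b\in\mathbb R^p$.
\end{enumerate}
\end{assumption}

The last two conditions limit runs of homozygosity and linkage disequilibrium. By Khintchine's inequality, they hold in any mixture of populations that are each in Hardy--Weinberg and linkage equilibrium, with allele frequencies bounded away from $0$ and $1$.

From now on we fix $\alpha,\eta\in(0,1)$ and put
\[
R=L+s,\qquad \Lambda=\lambda L.
\]
All constants, including those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $(\kappa,\alpha,\eta)$ unless we say otherwise. A test means a sequence of tests indexed by $N$. Upper and lower bounds on its \emph{limiting power} refer to the $\limsup$ and $\liminf$ of its power. For a class of laws we first take the infimum over the class.

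\subsection{Lower bounds for all tests}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{as:meiosis} and~\ref{as:poly}, there is a constant $c>0$ for which the following hold.
\begin{enumerate}
\item[(a)] There is a set $\cS_0$ of at most $s$ loci such that, if $\Lambda\le cR$, every test with level $\alpha$ under $H_0(\cS_0)$ has limiting power at most $\alpha+\eta$ against $P_N^*$.
\item[(b)] If $\Lambda\le c(R+s\sqrt R)$, every $s$-robust test has limiting power at most $\alpha+\eta$ against $P_N^*$.
\item[(c)] If $\Lambda\le c\,st/\log^3(t+2)$, every $s$-robust test has limiting power at most $\alpha+\eta$ against $\cP_N(\lambda,s,t)$.
\end{enumerate}
\end{theorem}

The proof rests on an expansion of the polygenic score in the spirit of L\'evy's construction of Brownian motion. A pleiotropic effect can depend on $U_j$ only if the mother is heterozygous at $j$, so the expansion has to adapt to her genotype.

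\begin{proposition}\label{prop:expansion}
Under Assumptions~\ref{as:meiosis} and~\ref{as:poly}, there are a set $\cS_0$ of at most $s/2$ loci and a finite expansion
\[
\bm\gamma^\top\bm Z=f_0(\bm Z_{\cS_0},\bm M)+\sum_{e\in\cE}f_e.
\]
The $f_e$, $e\in\cE$, are nonzero and mutually orthogonal, and each is a function of $\bm M$ and at most three fixed coordinates of $\bm Z$. The set $\cE$ is divided into levels $\cE_d$, indexed by powers of two $d\le3p/R$, such that
\begin{equation}\label{eq:levels}
\max_{e\in\cE_d}\|f_e\|\lesssim\sqrt L\,\frac dp,\qquad
\sum_{e\in\cE_d}\|f_e\|^q\lesssim L^{q/2}\Bigl(\frac dp\Bigr)^{q-1}\quad(1\le q\le2).
\end{equation}
\end{proposition}

\begin{proof}
Number the loci on each chromosome $1,\dots,n$. Let $d_0$ be the least power of two with $L\lfloor n/d_0\rfloor\le s/2$, and let $\cS_0$ consist of the multiples of $d_0$. We have $d_0\ge2$. Minimality gives $d_0L\le2p$ and $d_0s\le4p$, so $d_0\le6p/R$.

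Set $f_0=\E(\bm\gamma^\top\bm Z\mid\bm Z_{\cS_0},\bm M)$. Reveal the other coordinates of $\bm Z$ one at a time, taking the odd multiples of $d$ for $d=d_0/2,d_0/4,\dots,1$ in turn. The conditional expectations of $\bm\gamma^\top\bm Z$ form a martingale from $f_0$ to $\bm\gamma^\top\bm Z$.

Consider the step at which locus $j$ is revealed, at level $d$. The increment is zero unless $j\in\cH$. For $a<j<b$, let $E_{ajb}$ be the event that $j\in\cH$ and that $a,b$ are the nearest previously revealed members of $\cH$ on the chromosome. If there is none on one side, we put $a=0$ or $b=n+1$ and omit the corresponding indicator below. This event depends only on $\cH$. By the Markov property, the increment is the sum over $(a,b)$ of
\[
f_{ajb}=\frac12\,1_{E_{ajb}}\sum_{a<l<b}\gamma_l\Delta_l\zeta_l,\qquad
\zeta_l=\E(U_l\mid U_a,U_j,U_b)-\E(U_l\mid U_a,U_b).
\]
On $E_{ajb}$ the three indicators can be read from $(Z_a,Z_j,Z_b,\bm M)$. Terms with different $j$ are orthogonal because they are martingale differences. Terms with the same $j$ have disjoint supports. Let $\cE_d$ index the nonzero terms at level $d$.

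Lemma~\ref{lem:bridge} gives $\E\zeta_l^2\le\E\Var(U_l\mid U_a,U_b)\lesssim(b-a)/n$. Conditioning on $(\cH,\bm U)$ and using conditions 2 and 4 of Assumption~\ref{as:poly}, we obtain
\[
\|f_{ajb}\|^2\lesssim\PP(E_{ajb})\,\frac{(b-a)^2}{np}.
\]
For given $j$, the positive integers $u=(j-a)/d$ and $v=\lceil(b-j)/d\rceil$ determine $(a,b)$, and $b-a\le(u+v)d$. At least $(u+v)/2-1$ multiples of $2d$ lie strictly between $a$ and $b$. They have already been revealed, so they are homozygous on $E_{ajb}$. Condition 3 and $np=p^2/L$ now give
\[
\|f_{ajb}\|\lesssim(u+v)(1-\kappa)^{(u+v)/4}\sqrt L\,d/p.
\]
This proves the first bound in \eqref{eq:levels}. The second follows by summing over $u$, $v$ and the at most $p/d$ loci at level $d$.
\end{proof}

For $\bm x\in\mathbb R^\cE$, let $P_{N,\bm x}$ be the law in which $(\bm M,C,\bm U,D)$ is generated as in \eqref{eq:alt} and
\[
Q=\theta(f_0+C)+N^{-1/2}\sum_{e\in\cE}x_e\frac{f_e}{\|f_e\|}+\varepsilon.
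\]
Put $\mu_e=\sqrt\lambda\,\|f_e\|$, so that $P_{N,\bm\mu}=P_N^*$. If $\bm x$ has at most $s/6$ nonzero entries, then $P_{N,\bm x}$ satisfies $H_0(\cS)$ for some $\cS$ with $|\cS|\le s$.

\begin{lemma}\label{lem:lan}
Let $\nu_0$ and $\nu_1$ be finitely supported distributions on $\mathbb R^\cE$. The total variation distance between $\int P_{N,\bm x}\,d\nu_0$ and $\int P_{N,\bm x}\,d\nu_1$, with $\bm U$ observed, converges to $\TV\{\nu_0*\cN(\bm0,I),\nu_1*\cN(\bm0,I)\}$.
\end{lemma}

\begin{proof}
The density of $P_{N,\bm x}$ relative to $P_{N,\bm0}$ is $\exp(\bm x^\top\bm G_N-\bm x^\top\Sigma_N\bm x/2)$. Here $G_{Ne}=N^{-1/2}\sum_i\varepsilon_if_{ie}/\|f_e\|$, and $\Sigma_N$ is the empirical second moment matrix of the $f_e/\|f_e\|$. By orthogonality, $\bm G_N\to\cN(\bm0,I)$ in law and $\Sigma_N\to I$ in probability. The densities thus converge jointly in law to those of the normal shift model. The limits have mean one, so the densities are uniformly integrable and the $L^1$ distance between the mixtures converges.
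\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a) and (b)]
The implied constants in this proof do not depend on $c\le1$. For (a), compare $\bm x=\bm0$ with $\bm x=\bm\mu$. Summing \eqref{eq:levels} over levels gives $\|\bm\mu\|^2\lesssim\Lambda/R\le c$. By Lemma~\ref{lem:lan}, the limiting power is at most $\alpha+O(\sqrt c)$.

For (b), the case $s<\sqrt R$ follows from (a) after halving $c$. Otherwise $r=s/\sqrt R\ge1$ and $\Lambda\le2cs\sqrt R$. Call a level and its terms \emph{coarse} if $p/d\le s\sqrt R$, and \emph{fine} if not. Since $p/d\ge R/3$, the number of coarse levels is $O\{\log(2+r)\}=O(\sqrt r)$. Applying \eqref{eq:levels} with $q=2$, $1$ and $4/3$ yields
\begin{equation}\label{eq:sums}
\sum_{\text{fine}}\mu_e^2\lesssim c,\qquad
\sum_{\text{coarse}}\mu_e\lesssim\sqrt{\Lambda r}\lesssim\sqrt c\,s,\qquad
\sum_{e\in\cE}\mu_e^{4/3}\lesssim\frac{\Lambda^{2/3}}{R^{1/3}}\lesssim(cs)^{2/3}.
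\end{equation}

Define $\nu_0$ with independent coordinates. For fine $e$, let $x_e=0$. For coarse $e$, let $x_e=\mu_e/\pi_e$ with probability
\[
\pi_e=\min\{1,\ \mu_e+s^{1/3}\mu_e^{4/3}\},
\]
and $x_e=0$ otherwise. By \eqref{eq:sums}, $\sum\pi_e\lesssim\sqrt c\,s$. Markov's inequality shows that $\bm x$ has more than $s/6$ nonzero entries with probability $O(\sqrt c)$. An $s$-robust test therefore rejects with probability at most $\alpha+O(\sqrt c)$ under the mixture.

We compare the mixture with $P_N^*$ by the usual second moment method \citep{IS2003}. Let $\xi_e$ and $\xi_e'$ be independent copies of $x_e-\mu_e$. The $\chi^2$ divergence of $\nu_0*\cN(\bm0,I)$ from $\cN(\bm\mu,I)$ satisfies
\[
1+\chi^2=\prod_{e\in\cE}\E\exp(\xi_e\xi_e').
\]
A fine factor equals $\exp(\mu_e^2)$, and a coarse factor with $\pi_e=1$ equals one. For the other coarse terms, $|\xi_e|\le1$, $\E\xi_e=0$ and $\E\xi_e^2\le\mu_e^2/\pi_e$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$, such a factor is at most
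\[
1+\mu_e^4/\pi_e^2\le1+s^{-2/3}\mu_e^{4/3}.
\]
Hence $\chi^2\lesssim c^{2/3}$ by \eqref{eq:sums}. Lemma~\ref{lem:lan} bounds the limiting power by $\alpha+O(c^{1/3})$, which is at most $\alpha+\eta$ for small $c$.
\end{proof}

Part (c) uses the same expansion with a prior on each hypothesis. Its proof is in Appendix~\ref{app}.

\subsection{Hypothesis testing}\label{sec:test}

Choose a set $\cB$ of cut loci. The maximal runs of remaining loci within chromosomes are the \emph{windows} $\cA_1,\dots,\cA_K$. Define the window scores and their variances by
\begin{equation}\label{eq:score}
X_{ik}=\frac12\sum_{j\in\cA_k}\gamma_j\Delta_{ij}\{U_{ij}-\E(U_{ij}\mid\bm U_{i\cB})\},\qquad
v_{ik}=\E(X_{ik}^2\mid\bm M_i).
\end{equation}
Both can be computed from Haldane's model. Under $H_0(\cS)$, only the windows that meet $\cS$ have scores correlated with a function of $Q_i$. A vector with at most $s$ nonzero entries $m_k$ satisfies
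\[
\Bigl(\sum_km_k\Bigr)^2\le s\sum_km_k^2.
\]
A causal effect spreads over all the windows and violates this inequality. Algorithm~\ref{alg} checks it, using a U-statistic bound for the right side as in \citet{RV2006}. Half of the sample is spent on weights that limit the influence of any one window.

\begin{algorithm}[ht]
\caption{An $s$-robust test of $\beta=\beta_0$}\label{alg}
Split the families into sets $\mathcal I_1$ and $\mathcal I_2$ of size $N'=\lfloor N/2\rfloor$, and put $z=\sqrt{2/\alpha}$\;
Compute $V_{ik}=\sign(Q_i)X_{ik}/\sqrt{v_{ik}}$, with $0/0=0$\;
Compute $W_k=N'^{-1/2}\sum_{i\in\mathcal I_1}V_{ik}$ and $\omega_k=1/\max(1,|W_k|)$\;
Compute
\[
T_1=\frac1{\sqrt{N'}}\sum_k\omega_k\sum_{i\in\mathcal I_2}V_{ik},\qquad
T_2=\frac1{N'}\sum_k\omega_k^2\sum_{\substack{i,l\in\mathcal I_2\\ i\ne l}}V_{ik}V_{lk},
\]
and $T_2^+=\max(0,\ 2T_2+2+4z^2+4z\sqrt K)$\;
Reject if $|T_1|>z\sqrt K+\sqrt{sT_2^+}$.
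\end{algorithm}

\begin{lemma}\label{lem:moments}
Fix weights $\omega_k\in[0,1]$. Suppose the vectors $\bm V_i$, $i\in\mathcal I_2$, are independent with $\E(\bm V_i\bm V_i^\top)\preceq I$. Put
\[
m_k=N'^{-1/2}\sum_{i\in\mathcal I_2}\E V_{ik},\qquad \bar T_1=\sum_k\omega_km_k,\qquad \bar T_2=\sum_k\omega_k^2m_k^2.
\]
Then $\E T_1=\bar T_1$, $\Var T_1\le K$, $\bar T_2-1\le\E T_2\le\bar T_2$ and $\Var T_2\le4(\bar T_2+K)$.
\end{lemma}

The proof is in Appendix~\ref{app}. The second moment condition is supplied by meiosis, even in the pleiotropic windows.

\begin{theorem}\label{thm:valid}
Algorithm~\ref{alg} is $s$-robust for every $N\ge4$, every fixed cut set with $K\ge1$ and every fixed vector $\bm\gamma$. Neither Assumption~\ref{as:poly} nor model \eqref{eq:alt} is needed.
\end{theorem}

\begin{proof}
Condition on $\Omega$ and on the meioses in $\mathcal I_1$. The weights are then fixed, and the $\bm V_i$, $i\in\mathcal I_2$, are independent. By the Markov property, $X_{ik}$ has mean zero given all indicators outside $\cA_k$. The scores of different windows are therefore uncorrelated, and $\sign(Q_i)^2\le1$ gives $\E(\bm V_i\bm V_i^\top)\preceq I$. For the same reason, $m_k=0$ whenever $\cA_k\cap\cS=\emptyset$. Hence $|\bar T_1|\le(s\bar T_2)^{1/2}$.

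By Lemma~\ref{lem:moments} and Chebyshev's inequality, with probability at least $1-\alpha$ we have both $|T_1-\bar T_1|\le z\sqrt K$ and
\[
\bar T_2\le T_2+1+2z(\bar T_2+K)^{1/2}\le T_2+1+\bar T_2/2+2z^2+2z\sqrt K.
\]
The second inequality implies $\bar T_2\le T_2^+$, so the test does not reject on this event.
\end{proof}

To see where the exponent $3/2$ comes from, take $K\gtrsim L$ equal windows and no pleiotropy. Each window holds about $1/K$ of the genetic variance, and about $L/K$ of that survives conditioning. Thus $m_k\asymp\sqrt\Lambda/K$ and $\sum_km_k\asymp\sqrt\Lambda$, whatever $K$ is. The error in $T_2$ is of order $\sqrt K$, so rejection requires $\Lambda\gtrsim s\sqrt K$. As $K$ must exceed $s$, we are led to the following choice.

\begin{theorem}\label{thm:power}
Under Assumptions~\ref{as:meiosis} and~\ref{as:poly}, there are constants $\Gamma\ge1$ and $c>0$ for which the following hold. Suppose $R\le cp$, and let $\cB$ consist of every $d$th locus on each chromosome, where $d=\lfloor p/(\Gamma R)\rfloor$.
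\begin{enumerate}
\item[(a)] If $\Lambda\ge(R+s\sqrt R+st)/c$, Algorithm~\ref{alg} has limiting power at least $1-\eta$ against $\cP_N(\lambda,s,t)$.
\item[(b)] For each known $\cS$ with $|\cS|\le s$, there is a test with level $\alpha$ under $H_0(\cS)$ which, if $\Lambda\ge R/c$, has limiting power at least $1-\eta$ against the members of $\cP_N(\lambda,s,t)$ whose pleiotropic variants lie in $\cS$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app}. Algorithm~\ref{alg} does not need to know $\lambda$ or $t$. For $R\le cp$ and $t\le\sqrt R$, Theorems~\ref{thm:lower} and~\ref{thm:power} determine the optimal sample size up to a constant factor:
\[
N(\beta-\beta_0)^2\ \asymp\ 1+\frac{s\sqrt{L+s}}{L}.
\]
Protection against $s$ unlocated variants therefore costs only a constant factor while $s\lesssim\sqrt L$. The cost then grows linearly until $s\asymp L$, and as $s^{3/2}$ thereafter.

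\subsection{Multiple instruments and partial conjunction}\label{sec:pc}

We now consider tests that combine one randomization p-value per window. Write $\cG=(\bm M_i,Q_i,\bm U_{i\cB})_{i\le N}$ for the variables that such p-values hold fixed. A p-value $P$ is \emph{valid} if $\PP(P\le x)\le x$ for all $x\in[0,1]$.

\begin{definition}\label{def:pc}
A \emph{partial conjunction test} consists of a cut set $\cB$ and the following.
\begin{enumerate}
\item For each window, a p-value $P_k$ computed from $\cG$, $(\bm U_{i\cA_k})_{i\le N}$ and its own auxiliary randomness. For every value of $\cG$, it is valid when the indicators in the window follow Haldane's model given those at $\cB$.
\item A rejection probability $\psi(P_1,\dots,P_K)$ whose mean is at most $\alpha$ whenever its arguments are independent and all but at most $s$ of them are valid.
\end{enumerate}
All of these may depend on $N$.
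\end{definition}

This includes Fisher's or Simes' method applied to the $K-s$ largest p-values, with any test statistic inside each window. It also allows further conditioning within a window, for example on each mother's own heterozygous markers. The rule $\psi$ need not be monotone.

\begin{theorem}\label{thm:pc}
Under Assumptions~\ref{as:meiosis} and~\ref{as:poly}, there is a constant $c>0$ such that, if $\Lambda\le cs^2/\log(s+2)$, every partial conjunction test has limiting power at most $\alpha+\eta$ against $P_N^*$.
\end{theorem}

The proof is in Appendix~\ref{app}. Partial conjunction guards against $s$ p-values with completely arbitrary distributions. Algorithm~\ref{alg} uses the fact that the statistic of a pleiotropic window is still a sum over independent meioses. This mirrors the contrast between the contamination models of \citet{LG2024} and \citet{WCG2026}.

\section{A linear example}\label{sec:example}

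In the null models behind Theorem~\ref{thm:lower}, pleiotropic effects vary with the mother's haplotypes. One might suspect that such interactions are responsible for the exponent $3/2$. A backcross, in which all mothers carry the same two haplotypes, shows that the bound can hold without them.

\begin{corollary}\label{cor:backcross}
Suppose Assumption~\ref{as:meiosis} and conditions 1 and 2 of Assumption~\ref{as:poly} hold. Let all mothers share one vector $\bm\Delta$, drawn uniformly from $\{-1,1\}^p$ and then held fixed. There is a constant $c>0$ such that, if $\Lambda\le c(R+s\sqrt R)$, the following holds with probability at least $1-\eta$ over $\bm\Delta$. Every test that has level $\alpha$ in all the linear models
\[
D=\bm\gamma^\top\bm Z+C,\qquad Y=\beta_0D+b_0+\bm b^\top\bm Z+b_CC+\varepsilon,\qquad |\{j\ge1:b_j\ne0\}|\le s,
\]
has limiting power at most $\alpha+\eta$ against $P_N^*$.
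\end{corollary}

\begin{proof}
For fixed $\bm\Delta$, the construction in Proposition~\ref{prop:expansion} still gives an orthogonal expansion. Its terms are affine in $\bm Z$ by Lemma~\ref{lem:bridge}, so the null laws $P_{N,\bm x}$ are linear models of the stated form. The proof of Theorem~\ref{thm:lower}(a) and (b) uses Assumption~\ref{as:poly} only to bound $\|\bm\mu\|^2$ and the three sums in \eqref{eq:sums}.

The average of $\mu_e^2$ over $\bm\Delta$ is its value in a population where each mother has her own independent uniform signs. That population satisfies Assumption~\ref{as:poly}. By Jensen's inequality, the four bounds hold in expectation over $\bm\Delta$. By Markov's inequality, they hold with probability at least $1-\eta$ once multiplied by $4/\eta$. It remains to decrease $c$.
\end{proof}

\section{Discussion}

Our results separate three sources of lost power in almost exact MR. For $s\ge L$, conditioning away $s$ variants at known positions can cost a factor of order $s/L$. Not knowing their positions costs a further $\sqrt s$. Neither loss can be avoided by a test that allows arbitrary pleiotropic effects. Partial conjunction costs at least another $\sqrt s/\log s$, and this loss can be avoided when the actual pleiotropy is additive and moderate.

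Conditioning also offers an explanation for the low power in the applied example of \citet{Tudball2022}, which they attribute partly to the use of a single generation. By Lemma~\ref{lem:bridge}, a window of $w$ Morgans centred on an instrument keeps a fraction $\tanh w$ of its within-family variance when the flanking indicators are known. For a window of 500 kilobases at one centimorgan per megabase, this is about $0.5\%$.

The results have several limitations. The power statements are local and asymptotic, and concern orders of magnitude. The critical values in Algorithm~\ref{alg} come from Chebyshev's inequality and are conservative; we have not evaluated the test numerically, and its advantage over partial conjunction is proved only for large $s$. A gap of $\log^3(t+2)$ remains in the term $st$, and the results of \citet{WCG2026} suggest that our upper bound for that term can be improved by at least one logarithm when $t\asymp s$. Outside the backcross, our lower bounds do not cover methods that assume identical pleiotropic effects in all families. Finally, both the expansion and the test use the Markov property, so crossover interference would require a further argument.

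\appendix
\section{Technical proofs}\label{app}

\subsection*{Theorem~\ref{thm:lower}(c)}

We use priors with matching moments, a method due to \citet{LNS1999} and applied to sparsity testing by \citet{CV2019}.

\begin{lemma}\label{lem:match}
Let $m\ge1$ be an integer and $0<\mu<\rho\le1/(2\sqrt m)$. There are finitely supported distributions $\nu_0$ and $\nu_1$ on $\mathbb R$ with
\[
\nu_0(x\ne0)\le6\mu/\rho,\qquad \nu_1(x\ne\mu)\le14\mu\rho m,\qquad
\TV(\nu_0*\phi,\nu_1*\phi)\le\mu\rho\,2^{-m}.
\]
\end{lemma}

\begin{proof}
Put $h=m^{-1/2}$. Let $\ell_x$ be the Lagrange weights for interpolating at $\mu$ from the $2m+2$ nodes $0,\rho,\pm h,\dots,\pm mh$. Write $P(x)=\prod_{k=1}^m\{1-x^2/(kh)^2\}$. On $[0,h/2]$ we have $1\ge P\ge1-\pi^2/24>1/2$. Hence
\[
\ell_0=(1-\mu/\rho)P(\mu)>0,\qquad 0<\ell_\rho=\frac{\mu P(\mu)}{\rho P(\rho)}\le\frac{2\mu}\rho.
\]
At $x=kh\ne0$, the derivative of $xP(x)$ has modulus $(m+k)!(m-k)!/(m!)^2\ge1$. Both $|kh-\mu|$ and $|kh-\rho|$ are at least $|k|h/2$. Therefore $|\ell_{kh}|\le4\mu\rho/(kh)^2$, and
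\[
\sum_{k\ne0}|\ell_{kh}|\le14\mu\rho m\le4\mu/\rho.
\]

Let $\nu_0$ put mass proportional to $\ell_x^+$ at each node $x$. Let $\nu_1$ put mass proportional to $\ell_x^-$ at each node and to $1$ at $\mu$. Since $\sum_x\ell_x=1$, the two normalizing constants are equal and at least one. This proves the first two bounds.

For the third, apply the remainder formula for interpolation to $x\mapsto\phi(y-x)$. By the Hermite--Genocchi formula, a divided difference of order $r$ is an average of the $r$th derivative divided by $r!$, with weights that do not depend on $y$. The norm of the $r$th Hermite polynomial gives $\int|\phi^{(r)}|\le\sqrt{r!}$. Taking $r=2m+2$,
\[
\int\Bigl|\phi(y-\mu)-\sum_x\ell_x\phi(y-x)\Bigr|\,dy
\le\frac{\prod_x|\mu-x|}{\sqrt{(2m+2)!}}
\le\frac{\mu\rho\,m^{-m}(m!)^2}{2^m\,m!}\le\mu\rho\,2^{-m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
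We may assume $t\ge1$. Set $m=\lceil\log_2(t+2)\rceil$ and $\rho=\frac12\sqrt{t/(sm)}$, so that $\Lambda\lesssim c\,st/m^3$. Now call a level coarse if $p/d\le Rt$. There are $O(m)$ coarse levels, and \eqref{eq:levels} gives
\[
\sum_{\text{fine}}\mu_e^2\lesssim c,\qquad
\sum_{\text{coarse}}\mu_e\lesssim m\sqrt\Lambda\lesssim\sqrt{c\,st/m},\qquad
\max_e\mu_e\lesssim\sqrt\Lambda/R\lesssim\sqrt c\,\rho.
\]
For small $c$, Lemma~\ref{lem:match} applies to every coarse $\mu_e$. Take $\nu_0$ and $\nu_1$ to be the products of the resulting distributions. For fine $e$, put $x_e=0$ under $\nu_0$ and $x_e=\mu_e$ under $\nu_1$.

Under $\nu_0$, the expected number of nonzero entries of $\bm x$ is $O(\sqrt c\,s)$. Under $\nu_1$, the expected number of nonzero entries of $\bm x-\bm\mu$ is $O(\sqrt c\,t)$. So these numbers are at most $s/6$ and $t/3$, respectively, except with probability $O(\sqrt c)$. In the first case $P_{N,\bm x}$ is a null law. In the second, it has the form \eqref{eq:alt} with $\bm\delta=\bm0$, $|\cT|\le t$ and
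\[
g=N^{-1/2}\sum_e(x_e-\mu_e)f_e/\|f_e\|.
\]
The $f_e$ take finitely many values, so $|g|\le1$ for large $N$.

The total variation distance between the two normal mixtures is at most
\[
\rho\,2^{-m}\sum_{\text{coarse}}\mu_e+\Bigl(\sum_{\text{fine}}\mu_e^2\Bigr)^{1/2}\lesssim\sqrt c.
\]
By Lemma~\ref{lem:lan}, the limiting power against $\cP_N(\lambda,s,t)$ is at most $\{\alpha+O(\sqrt c)\}/\{1-O(\sqrt c)\}$. This is at most $\alpha+\eta$ for small $c$.
\end{proof}

\subsection*{Lemma~\ref{lem:moments}}

\begin{proof}
Write $(\omega_kV_{ik})_k=\bm a_i+\bm\xi_i$, where $\bm a_i$ is the mean, and let $\bm a=\sum_i\bm a_i$. Then $\|\bm a_i\|\le1$, $\E(\bm\xi_i\bm\xi_i^\top)\preceq I$ and $\|\bm a\|^2=N'\bar T_2$. The claims about $T_1$ follow at once. Also
\[
T_2=\Bigl(\bar T_2-\frac1{N'}\sum_i\|\bm a_i\|^2\Bigr)+\frac2{N'}\sum_i\bm\xi_i^\top(\bm a-\bm a_i)+\frac2{N'}\sum_{i<l}\bm\xi_i^\top\bm\xi_l.
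\]
The random summands are centred and uncorrelated, which gives the bounds on $\E T_2$. We have $\sum_i\|\bm a-\bm a_i\|^2\le N'^2\bar T_2+N'$ and $\E(\bm\xi_i^\top\bm\xi_l)^2\le K$. Hence
\[
\Var T_2\le4\bar T_2+4/N'+2K(1-1/N')\le4(\bar T_2+K).\qedhere
\]
\end{proof}

\subsection*{Theorem~\ref{thm:power}}

\begin{proof}
The implied constants and $c_1,c_2,c_3$ below do not depend on $\Gamma$. We choose $\Gamma$ large, and then $c$ small enough that $d\ge4/\kappa$. Since $d\le n$, we have
\[
\frac p{2d}\le K\le\frac{2p}d,\qquad \frac{\Gamma R}2\le K\le4\Gamma R.
\]
Put $w=d/\sqrt{np}$, $\bar m=\sqrt\lambda\,w$ and $u=\min(1,\bar m)$. Then $Kw^2\asymp d/n$ and $K\bar m\ge\sqrt\Lambda/2$.

\emph{Step 1: many windows are informative.} Let $X_k(\bm b)$ be the score \eqref{eq:score} with $\bm b$ in place of $\bm\gamma$. Lemma~\ref{lem:bridge} and Assumption~\ref{as:poly} give
\begin{equation}\label{eq:scorenorm}
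\|X_k(\bm b)\|^2\lesssim\sum_{j\in\cA_k}b_j^2\tau_j\lesssim\|\bm b_{\cA_k}\|^2\,d/n.
\end{equation}
In particular, $\sigma_k:=\E\sqrt{v_k}\le\|X_k\|\lesssim w$. By Minkowski's integral inequality and the first part of condition 4,
\[
\sigma_k^2\ge\E\bigl[\{\E(|X_k|\mid\bm U)\}^2\bigr]\ge\frac{\kappa^2}4\sum_{j\in\cA_k}\gamma_j^2\tau_j.
\]
At most $(p/d)(1+\kappa d/4)\le\kappa p/2$ loci lie within $\kappa d/8$ positions of a cut locus. They carry at most half of $\|\bm\gamma\|^2$, and all other loci have $\tau_j\gtrsim d/n$. Thus $\sum_k\sigma_k^2\gtrsim Kw^2$. Together with $\sigma_k\lesssim w$, this shows that at least $c_1K$ windows have $\sigma_k\gtrsim w$, for a constant $c_1>0$.

\emph{Step 2: the means.} Let $m_k=\sqrt{N'}\,\E V_k$ under \eqref{eq:alt}, without conditioning on $\Omega$. If $\cA_k$ misses $\cT$, then
\[
Q=Q^-+\theta\{X_k+X_k(\bm\delta)\}+\varepsilon,
\]
where $Q^-$ depends only on $\bm M$, $C$ and the indicators outside $\cA_k$. Given these variables $X_k$ has mean zero. Since $\E\sign(x+\varepsilon)=2\Phi(x)-1$, the mean value theorem gives
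\[
\E V_k=2\theta\,\E\bigl[\phi(\tilde Q)\{X_k+X_k(\bm\delta)\}X_k/\sqrt{v_k}\bigr]
\]
for some $\tilde Q$ between $Q^-$ and $Q-\varepsilon$. By the Cauchy--Schwarz inequality and \eqref{eq:scorenorm},
\begin{equation}\label{eq:meanupper}
|m_k|\lesssim\bar m\,(1+\sqrt K\|\bm\delta_{\cA_k}\|)\qquad\text{if }\cA_k\cap\cT=\emptyset.
\end{equation}

Call a window \emph{clean} if it misses both $\cT$ and the support of $\bm\delta$. For a clean window, $m_k\ge0$. Moreover $|\tilde Q|\le1+\theta(|C|+c_p)$, where $c_p$ depends only on $p$, and $X_k^2/\sqrt{v_k}$ is bounded with mean $\sigma_k$. As $\theta\to0$, dominated convergence gives $m_k\gtrsim\sqrt\lambda\,\sigma_k$ for all large $N$, uniformly over $\cP_N(\lambda,s,t)$. Take $\Gamma$ large enough that $s\le c_1K/3$. Then at least $2c_1K/3$ clean windows have $m_k\gtrsim\bar m$.

\emph{Step 3: the weights.} Each $\xi_k=W_k-m_k$ has mean zero and variance at most one. By Markov's inequality, with probability at least $1-\eta/2$, the sum of $\xi_k^2$ is $O(K)$ over all windows and $O(t)$ over those that meet $\cT$. We work on this event. The definition of $\omega_k$ gives
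\[
|\omega_km_k|\le\min(|m_k|,\,1+|\xi_k|).
\]
Combining this with \eqref{eq:meanupper} and $\|\bm\delta\|\le1$, we find $\bar T_2\lesssim Ku^2+t$.

All but $c_1K/3$ windows have $|\xi_k|\lesssim1$. Hence at least $c_1K/3$ clean windows have
\[
\omega_km_k\ge\frac{m_k}{1+m_k+|\xi_k|}\gtrsim u.
\]
The other clean windows make nonnegative contributions to $\bar T_1$, and at most $s$ windows are not clean. So $\bar T_1\ge c_2Ku-(s\bar T_2)^{1/2}$ for a constant $c_2>0$.

\emph{Step 4: rejection.} Apply Lemma~\ref{lem:moments} given the first half of the sample. With probability at least $1-\eta/2$, we have $|T_1-\bar T_1|\lesssim\sqrt K$ and $T_2^+\lesssim\bar T_2+\sqrt K$. The test then rejects provided that, for a constant $c_3$,
\[
K^2u^2\ge c_3(sKu^2+K+s\sqrt K+st).
\]
Since $s\le2K/\Gamma$ and $K\ge\Gamma$, we can choose $\Gamma$ so that $c_3s\le K/2$ and $K^2\ge2c_3(K+s\sqrt K+s^2)$. The condition then holds if $u=1$. If $u=\bar m$, it holds as soon as $\Lambda\ge8c_3(K+s\sqrt K+st)$. Because $K\le4\Gamma R$, this proves (a).

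For (b), set $\omega_k=1$ if $\cA_k$ misses $\cS$ and $\omega_k=0$ otherwise, and reject if $|T_1|>z\sqrt K$. Under $H_0(\cS)$ we have $\bar T_1=0$ given $\Omega$, so the level is at most $\alpha$. Under the stated alternatives, Step 2 gives $\bar T_1\gtrsim K\bar m\gtrsim\sqrt\Lambda$, while $\Var T_1\le K\le4\Gamma R$. Chebyshev's inequality completes the proof.
\end{proof}

\subsection*{Theorem~\ref{thm:pc}}

\begin{proof}
There are finitely many cut sets, so by passing to subsequences we may fix $\cB$. Put $\mu_k=\sqrt\lambda\,\|X_k\|$. Lemma~\ref{lem:bridge} gives $\tau_j\lesssim|\cA_k|/n$ for $j\in\cA_k$. Hence $\|X_k\|^2\lesssim|\cA_k|^2/(np)$ and, for every partition,
\begin{equation}\label{eq:l1}
\sum_k\mu_k\lesssim\sqrt\Lambda.
\end{equation}

Let $P^\circ$ be the law in which $(\bm M,C,\bm U,D)$ is generated as in \eqref{eq:alt} and $Q=\theta(D-\sum_kX_k)+\varepsilon$. Note that $D-\sum_kX_k$ is a function of $(\bm M,C,\bm U_\cB)$. So under $P^\circ$, the collection $\cF=(\bm M_i,C_i,\bm U_{i\cB},\varepsilon_i)_{i\le N}$ determines $\cG$. Given $\cF$, the windows are independent and follow Haldane's model. Define
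\[
\ell_k=\exp\Bigl(\theta\sum_i\varepsilon_iX_{ik}-\mu_k^2/2\Bigr).
\]
The $X_k$ are orthogonal. As in Lemma~\ref{lem:lan}, $dP_N^*/dP^\circ$ is uniformly integrable and differs from $\prod_k\ell_k$ by a term that tends to zero in $P^\circ$-probability.

Let $b=\sqrt{2\log(s+2)}$ and put
\[
\pi_k=\min(1,2b\mu_k),\qquad \ell_k^+=\max(\ell_k,1-\pi_k),\qquad z_k=\E^\circ(\ell_k^+\mid\cF).
\]
Given $\cF$, the sum $\theta\sum_i\varepsilon_iX_{ik}$ has independent centred terms, each bounded by a fixed multiple of $|\varepsilon_i|/\sqrt N$. Almost surely, its conditional variance tends to $\mu_k^2$ and $\max_{i\le N}|\varepsilon_i|/\sqrt N\to0$. Its conditional law therefore tends to $\cN(0,\mu_k^2)$, and its exponential moments stay bounded by Hoeffding's lemma. Thus $z_k\to1+r_k$ almost surely, where, for a standard normal $G$,
\[
r_k=\E\bigl(1-\pi_k-e^{\mu_kG-\mu_k^2/2}\bigr)_+\le\mu_k\,\E(-G-b)_+\le\frac{\mu_k}{s+2}.
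\]
The first inequality is trivial if $\pi_k=1$. Otherwise it follows from $e^y\ge1+y$ and $\mu_k\le2b$.

Given $\cF$, consider the distribution with density $\prod_k(\ell_k^+/z_k)$. Under it the windows are independent, and window $k$ has density at least $(1-\pi_k)/z_k$ relative to Haldane's model. It can therefore be generated as follows. Independently mark window $k$ with probability $1-(1-\pi_k)/z_k$. Draw each unmarked window from Haldane's model and each marked window from some other law. Given the marks, the p-values are independent and the unmarked ones are valid. Definition~\ref{def:pc} and Markov's inequality for the number of marks give
\[
\E^\circ\Bigl(\psi\prod_k\ell_k\Bigm|\cF\Bigr)\le\Bigl(\prod_kz_k\Bigr)\Bigl\{\alpha+\frac1s\sum_k\Bigl(1-\frac{1-\pi_k}{z_k}\Bigr)\Bigr\}.
\]
By \eqref{eq:l1} and the assumed bound on $\Lambda$, we have $\sum_k\pi_k\lesssim\sqrt c\,s$ and $\sum_kr_k\lesssim\sqrt c$. The right side thus has an almost sure limit of at most $\alpha+O(\sqrt c)$.

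For each fixed $a>0$, the reverse Fatou lemma now yields
\[
\limsup_{N\to\infty}\E^\circ\{\psi\min(a,dP_N^*/dP^\circ)\}\le\alpha+O(\sqrt c),
\]
with an implied constant that does not depend on $a$. Uniform integrability lets us send $a\to\infty$. The limiting power against $P_N^*$ is therefore at most $\alpha+O(\sqrt c)$, which is at most $\alpha+\eta$ for small $c$.
\end{proof}

\end{document}
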